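# THE EMBEDDED-CONSTRAINT AFFINE PROJECTION ALGORITHM UNDER NOISE: CONVERGENCE UP TO 45°, ARBITRARY DYNAMICS BEYOND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks what the embedded-constraint affine projection algorithm (EAPA) does when each data set meets the linear constraint but the sets have no common point there. The answer depends on the *deviation angle*, the largest angle between a step of EAPA and a step of the constrained affine projection algorithm. For a finite list of data, used cyclically or at random with standard diminishing step sizes, EAPA converges if no angle exceeds 45°. For any angle between 45° and 90°, in dimension at least three, *every* smooth vector field on a ball of a hyperplane is, up to a positive factor, exactly the mean update for some data distribution. Above 60°, the same holds on a full-dimensional ball, in dimension at least two. Both angles are optimal for these statements. Consequently, for suitable finite data, small step sizes and an open set of initial points, the cluster set of EAPA approximates any prescribed compact connected subset of the hyperplane. Projection order two and one linear constraint suffice.

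## 1. INTRODUCTION

Yukawa and Yamada [1] analyzed three linearly constrained adaptive filters within one framework: the projected, the embedded-constraint, and the constrained affine projection algorithms (PAPA, EAPA, and CAPA). Their asymptotic results assume that some feasible filter fits all data from some time on, as do related results on extrapolated projections [2, 3]. Noise generally destroys this assumption. PAPA and CAPA then still perform incremental gradient descent on convex quadratics, and small steps lead them to weighted least-squares solutions (cf. [4, 5]). EAPA uses the direction of PAPA and reduces to CAPA at order one, so one might expect it to minimize some criterion too. Does it?

An EAPA step is a subgradient projection for the square root of a quadratic form. Bauschke et al. [6] studied such operators, including their nonexpansiveness. The closest results without a common solution concern Polyak's step size. Orvieto et al. [7] showed that multiplying it by a vanishing factor leads to a biased limit. Orabona and D'Orazio [8] found cycles when the optimal value is underestimated and the step is not damped. These results do not decide whether a limit exists when the instantaneous optimal values are exact and the factor vanishes.

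We give a sharp condition for the limit to exist, and show that beyond it the mean dynamics can be arbitrary. Monotonicity of the mean update yields convergence up to 45° (Theorem 1). For larger angles, a Fourier coefficient of the EAPA step turns out to be a fundamental solution of a third-order differential operator. This lets us prescribe the mean update exactly (Theorem 2) and the cluster set approximately (Theorem 3). The formulation of Theorem 2 is modeled on Smale's theorem for competing species [9], and the passage from flows to iterates follows the usual ODE method [10]. Section 4 derives input signals that produce this behavior.

## 2. PRELIMINARIES

We first collect some tools and then put the three algorithms in a common form.

### 2.1 Mathematical Tools

Let $\mathcal H:=\mathbb R^N$, and let $P_S$ denote the metric projection onto $S$. For a positive semidefinite operator $A$, let $P_A$ be the projection onto $\operatorname{ran}A$. Let $\kappa(A)$ be the ratio of the largest to the smallest nonzero eigenvalue of $A$. The letter $C$ denotes constants that may change from line to line. We use the following standard facts.

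(F1) If nonnegative adapted sequences satisfy $\mathbb E[y_{k+1}\mid\mathcal F_k]\le(1+\epsilon_k)y_k-b_k$, with constants $\epsilon_k\geq0$ and $\sum\epsilon_k<\infty$, then almost surely $y_k$ converges and $\sum b_k<\infty$ [11].

(F2) In a connected open subset of $\mathbb R^d$, $d\ge2$, any finite tuple of distinct points can be mapped to any other of the same length by a compactly supported diffeomorphism [12].

(F3) A periodic orbit whose nontrivial Floquet multipliers lie in the open unit disc is asymptotically stable [13]. We call such an orbit *attracting*.

(F4) On $\mathbb C$, with $\partial:=(\partial_1-i\partial_2)/2$, one has $\partial(1/\bar x)=\pi\delta_0$ in the sense of distributions.

### 2.2 Three Algorithms Driven by Inconsistent Data

The constraint set is $V=v+M$, where $M\ne\mathcal H$ is a subspace and $v\in M^\perp$. At time $k$, the last $r$ input-output pairs $(\mathbf x_j,y_j)$ determine the linear variety
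$$V_k:=\{u:\langle\mathbf x_j,u\rangle=y_j,\ k-r<j\le k\}.$$
We assume throughout that $V_k\cap V\ne\emptyset$ for each $k$. With $u_0\in V$ and $d_k:=P_{V_k}(u_k)-u_k$, the algorithms of [1] are
$$
\begin{aligned}
\text{PAPA:}\quad&u_{k+1}:=P_V(u_k+\lambda_kd_k),\\
\text{EAPA:}\quad&u_{k+1}:=u_k+\lambda_k\frac{\|d_k\|^2}{\|P_Md_k\|^2}P_Md_k,\\
\text{CAPA:}\quad&u_{k+1}:=u_k+\lambda_k(P_{V_k\cap V}(u_k)-u_k).
\end{aligned}
$$
EAPA does not move if $P_Md_k=0$.

Let $W$ be a variety containing $v+c$, where $c\in M$. Let $Q$ be the projection onto the normal space of $W$, and put $A:=P_MQ|_M$. We call $(A,c)$ the *datum* of $W$. For $u=v+w\in V$ we have $u-P_W(u)=Q(w-c)$, and $W\cap V=v+c+\ker A$. Hence $w_k:=u_k-v$ obeys
$$w_{k+1}=w_k-\lambda_kG_k(w_k),\qquad G_k(w):=H_k(w-c_k),\tag{1}$$
where $H_k$ is $A_k$ for PAPA, $P_{A_k}$ for CAPA, and $F_{A_k}$ for EAPA. Here
$$F_A(x):=\frac{\langle Ax,x\rangle}{\|Ax\|^2}Ax\quad\text{if }Ax\neq0,\qquad F_A(x):=0\quad\text{otherwise.}$$

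The vector $F_A(x)$ is the projection of $x$ onto the line through $Ax$. Thus $F_A=F_A\circ P_A$, $\|F_A(x)\|\le\|P_Ax\|$, and $F_A(sx)=sF_A(x)$ for $s\in\mathbb R$. Also $F_{sA}=F_A$ for $s>0$, so for EAPA we may rescale $A$ freely. Example 1 below shows that every pair with $\operatorname{rank}A=2$ comes, up to this rescaling, from a variety of codimension two.

We consider a finite list of data $(A_i,c_i)$, $0\le i<q$. The step sizes are deterministic, with $\lambda_k\in(0,2]$ and $\sum\lambda_k=\infty$. The list is used in one of two regimes.

(R1) *Cyclic:* datum number $k\bmod q$ is used at time $k$, and $(\lambda_k)$ is nonincreasing.

(R2) *Random:* the data are drawn independently and uniformly from the list, and $\sum\lambda_k^2<\infty$.

The *mean field* of the list is $\Phi(w):=q^{-1}\sum_{i<q}H_i(w-c_i)$. For a compactly supported finite positive measure $\mu$ on data, the EAPA field is
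$$\Phi_\mu(w):=\int F_A(w-c)\,d\mu(A,c).$$
When $\mu$ is a probability measure, $-\Phi_\mu$ is the mean update per unit step size.

## 3. ANALYSIS OF EAPA WITH INCONSISTENT DATA

### 3.1 Deviation Angle: Definition and Idea

**Definition 1 (Deviation angle)** *The deviation angle $\phi(A)$ is the largest angle between $x$ and $Ax$ over $x\in\operatorname{ran}A\setminus\{0\}$. We set $\phi(0):=0$.*

By (1), this is the largest angle between the EAPA and CAPA steps taken from a common point. It is Gustafson's operator angle [14], and it vanishes when $r=1$. The next lemma shows that it governs the derivative of $F_A$.

**Lemma 1** *Let $A\ne0$, $\phi:=\phi(A)$, $\kappa:=\kappa(A)$, and $K:=1/\cos^2\phi$.*

*(a) $\sin\phi=(\kappa-1)/(\kappa+1)$. The map $F_A$ is $(\kappa+2)$-Lipschitz, and it is smooth off $\ker A$.*

*(b) If $\phi\le45^\circ$, then $\langle F_A(x)-F_A(y),x-y\rangle>0$ whenever $A(x-y)\ne0$.*

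*(c) If $\phi\le60^\circ$, then $\operatorname{tr}DF_A\ge0$ off $\ker A$.*

*(d) Let $\operatorname{rank}A=2$. There are a nonzero $x\in\operatorname{ran}A$ and an orthonormal basis $(n,n')$ of $\operatorname{ran}A$ such that*
$$\langle DF_A(x)n,n\rangle=2-K,\qquad\langle DF_A(x)n',n'\rangle>0.$$
*If $\phi\ge30^\circ$, there is also a nonzero $x\in\operatorname{ran}A$ with $\operatorname{tr}DF_A(x)=2-K/2$.*

*Proof:* We work in $\operatorname{ran}A$ and scale the extreme eigenvalues to $1\pm\beta$, so that $\beta=(\kappa-1)/(\kappa+1)$. For a unit vector $n$, put $\alpha:=\langle An,n\rangle$ and $t:=\langle A^{-1}n,n\rangle$. Every eigenvalue $a$ satisfies $a(2-a)\ge1-\beta^2$. Hence
$$t\le\frac{2-\alpha}{1-\beta^2},\qquad t\alpha\le\frac1{1-\beta^2}.\tag{2}$$
The first inequality is an equality in rank two. The second is Kantorovich's inequality, with equality when $n$ bisects two extreme eigenvectors. For $n$ parallel to $A^{1/2}x$, we have $\cos^2\angle(x,Ax)=1/(t\alpha)$. Therefore $\sin\phi=\beta$ and $K=1/(1-\beta^2)$.

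Now let $x\ne0$ and $n:=Ax/\|Ax\|$. Then $F_A(x)=tAx$, and differentiation gives
$$DF_A(x)=2nn^{\mathsf T}+t(I-2nn^{\mathsf T})A.$$
Since $t\|A\|\le\kappa$ and $F_A$ is continuous, (a) follows. For $\xi=\zeta n+\eta$ with $\eta\perp n$, the cross terms cancel:
$$\langle DF_A(x)\xi,\xi\rangle=(2-t\alpha)\zeta^2+t\langle A\eta,\eta\rangle.\tag{3}$$
Moreover,
$$\operatorname{tr}DF_A(x)=2-t(2\alpha-\operatorname{tr}A).\tag{4}$$

For (b), let $\xi:=x-y\neq0$. If $x$ and $y$ are linearly dependent, then $F_A(x)-F_A(y)=F_A(\xi)$ and the claim is clear. Otherwise, integrate (3) along the segment from $y$ to $x$. The integrand is nonnegative because $t\alpha\le K\le2$. It can vanish only at a point parallel to $A^{-1}\xi$, and the segment has at most one such point.

For (c), the trace is 1 in rank one. In higher rank $\operatorname{tr}A\ge2$, so (2) and (4) give
$$\operatorname{tr}DF_A(x)\ge2-K(2-\alpha)\max\{2\alpha-2,0\}\ge2-K/2\ge0.$$

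For (d), take $x=A^{-1}n$. Use $\alpha=1$ in (3) and $\alpha=3/2$ in (4). The latter value is attainable when $\beta\ge1/2$. □

The angles $45^\circ$ and $60^\circ$ thus correspond to $\kappa=3+2\sqrt2$ and $\kappa=7+4\sqrt3$.

### 3.2 Convergence up to 45°

**Lemma 2** *In regime (R1), there is a constant $C$, depending only on the list, such that for all $k$*
$$\Big\|\sum_{i=k}^{k+q-1}\lambda_iG_i(w_i)-q\lambda_k\Phi(w_k)\Big\|\le C(\lambda_k^2+\lambda_k-\lambda_{k+q})(1+\|w_k\|).$$
*The same bound holds with $\Phi(w_i)$ in place of $G_i(w_i)$.*

*Proof:* The finitely many maps $G_i$ are Lipschitz. For $k\le i<k+q$, we therefore have $\|w_i-w_k\|\le C\lambda_k(1+\|w_k\|)$. Also $0\le\lambda_k-\lambda_i\le\lambda_k-\lambda_{k+q}$. Replacing $(\lambda_i,w_i)$ by $(\lambda_k,w_k)$ turns either sum into $q\lambda_k\Phi(w_k)$, with the stated error. □

**Theorem 1** *Assume (R1) or (R2), let $\lambda_k\to0$, and put $E:=\sum_i\operatorname{ran}A_i$. In each case below, $\Phi$ has a unique zero $w^*$ in $w_0+E$, and $w_k\to w^*$ (almost surely under (R2)).*

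*(a)* **PAPA and CAPA:** *The list is arbitrary.*

*(b)* **EAPA:** *Every datum satisfies $\phi(A_i)\le45^\circ$.*

Part (a) is classical in substance and is included for comparison.

*Proof:* The iterates stay in $w_0+E$, and we may assume $E\neq\{0\}$. Each $H_i$ is homogeneous and Lipschitz. Moreover $\langle H_i(x)-H_i(y),x-y\rangle\ge0$, with equality only if $A_i(x-y)=0$. For EAPA this is Lemma 1(b). Hence $\Phi$ is strictly monotone on $w_0+E$.

By homogeneity and compactness, $q^{-1}\sum_i\langle H_i(x),x\rangle\ge a\|x\|^2$ on $E$ for some $a>0$. It follows that $\langle\Phi(w_0+x),x\rangle\ge a\|x\|^2-C\|x\|$ on $E$. Brouwer's theorem now gives a zero $w^*$, which is unique. The same properties give, for each $\varepsilon>0$, a number $a_\varepsilon>0$ such that
$$\langle\Phi(w^*+x),x\rangle\ge a_\varepsilon(1+\|x\|^2),\qquad x\in E,\ \|x\|\ge\varepsilon.\tag{5}$$

*Regime (R1):* Put $x_j:=w_{jq}-w^*$, $y_j:=1+\|x_j\|^2$, $h_j:=q\lambda_{jq}$, and $\delta_j:=\lambda_{jq}-\lambda_{(j+1)q}$. Then $h_j\to0$, $\sum h_j=\infty$, and $\sum\delta_j<\infty$. Lemma 2 yields
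$$y_{j+1}\le\big(1+C(h_j^2+\delta_j)\big)y_j-2h_j\langle\Phi(w^*+x_j),x_j\rangle.$$
For large $j$, one of two alternatives holds:

- $\|x_j\|<\varepsilon$, and $y_{j+1}\le(1+o(1))(1+\varepsilon^2)$;
- $\|x_j\|\ge\varepsilon$, and $y_{j+1}\le(1-a_\varepsilon h_j+C\delta_j)y_j$.

Since $y_j\ge1$, the first occurs infinitely often. Between its occurrences, $y_j$ grows by at most a tail of the convergent product $\prod(1+C\delta_j)$. Thus $\limsup y_j\le1+\varepsilon^2$ for every $\varepsilon$, so $x_j\to0$. The displacement within a period also tends to zero.

*Regime (R2):* With $y_k:=1+\|w_k-w^*\|^2$, we have
$$\mathbb E[y_{k+1}\mid\mathcal F_k]\le(1+C\lambda_k^2)y_k-2\lambda_k\langle\Phi(w_k),w_k-w^*\rangle.$$
By (F1), $y_k$ converges and the subtracted terms are summable. By (5) and $\sum\lambda_k=\infty$, the limit is 1. □

### 3.3 Arbitrary Mean Dynamics beyond 45°

Fix $\phi\in(0^\circ,90^\circ)$ and put $\beta:=\sin\phi$. Let $\mathcal D_\phi$ be the set of data $(A,c)$ such that $A$ has rank two, its nonzero eigenvalues are $1\pm\beta$, and $c\in\operatorname{ran}A$. All these data have deviation angle $\phi$. On $\mathcal D_\phi\times M$, the map $(A,c,w)\mapsto F_A(w-c)$ is continuous, because $\|F_A(x)\|\le\|Ax\|/(1-\beta)$. Let $B$ be the closed unit ball of $\mathbb R^d$.

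The construction has two parts. Lemmas 3 and 4 produce an arbitrary field plus a linear contraction, for any positive angle. Lemma 1(d) then supplies an expansion that cancels the contraction.

**Lemma 3** *Let $M=\mathbb C$, and let $g$ be a smooth field supported in $\{|x|<2\}$. If $s\ge C(\phi)\|g\|_{C^3}$, there is a measure $\mu$ on $\mathcal D_\phi\cap\{|c|\le2\}$, of mass at most $2s$, such that $\Phi_\mu(x)=sx+g(x)$ for all $x$.*

*Proof:* For $b:=\beta e^{i\theta}$, the operator $A_\theta x:=x+b\bar x$ is symmetric, with eigenvalues $1\pm\beta$. Expansion shows that
$$2\langle A_\theta x,x\rangle=|A_\theta x|^2+(1-\beta^2)|x|^2.$$
Dividing by $2\overline{A_\theta x}$, we obtain for $x\neq0$
$$
\begin{aligned}
F_{A_\theta}(x)&=\frac{x+b\bar x}2+\frac{1-\beta^2}2\,\frac{x}{1+\bar b\,x/\bar x}\\
&=\frac{x+\beta e^{i\theta}\bar x}2+\frac{1-\beta^2}2\sum_{j\ge0}(-\beta)^je^{-ij\theta}\frac{x^{j+1}}{\bar x^{\,j}}.
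\end{aligned}
$$
Put $Z(x):=x^2/\bar x$, $b_0:=1-\beta^2/2$, and $b_1:=\beta(1-\beta^2)/2$. The averages over $\theta$ of $F_{A_\theta}(x)$, $e^{i\theta}F_{A_\theta}(x)$, and $e^{-i\theta}F_{A_\theta}(x)$ are, respectively,
$$b_0x,\qquad-b_1Z(x),\qquad\beta\bar x/2.\tag{6}$$

We have $\partial Z=2x/\bar x$ and $\partial^2Z=2/\bar x$ as distributions. Hence $\partial^3Z=2\pi\delta_0$ by (F4). Define $h:=-\partial^3g/(2\pi b_1)$. Then $-b_1Z*h=g$, and integration by parts gives $\int h(c)\,dc=\int c\,h(c)\,dc=0$.

Give the data $(A_\theta,c)$, $|c|\le2$, the density
$$\frac{s}{4\pi b_0}+h(c)e^{i\theta}+\overline{h(c)}e^{-i\theta}$$
with respect to $dc\,d\theta/2\pi$. It is nonnegative if $s\ge8\pi b_0\sup|h|$, and its mass is $s/b_0\le2s$. By (6), its three terms contribute $sx$, $g(x)$, and $0$ to the field. □

**Lemma 4** *Let $M=\mathbb R^d$, $d\ge2$, and let $g$ be a smooth field. If $s\ge C(d,\phi)\|g\|_{C^{d+4}(2B)}$, there is a finite measure $\mu$ on $\mathcal D_\phi\cap\{\|c\|\le2\}$ such that $\Phi_\mu(w)=sw+g(w)$ on $B$.*

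*Proof:* Multiply $g$ by a fixed cutoff that equals 1 on $B$ and is supported in $2B$. Expand the product in a Fourier series on $[-\pi,\pi]^d$. On $B$, this gives $g=\sum_\nu g_\nu$, where
$$g_\nu(w)=a_\nu\cos(\langle\xi_\nu,w\rangle+\vartheta_\nu)\,e_{j_\nu},\qquad\sum_\nu|a_\nu|(1+\|\xi_\nu\|)^3\le C\|g\|_{C^{d+4}(2B)}.$$

Choose a two-dimensional subspace $\Pi_\nu$ containing $\xi_\nu$ and the coordinate vector $e_{j_\nu}$. Then $g_\nu$ takes values in $\Pi_\nu$ and depends only on $P_{\Pi_\nu}w$. Apply Lemma 3 in $\Pi_\nu$ to $g_\nu$ times a fixed radial cutoff, with $s_\nu:=C|a_\nu|(1+\|\xi_\nu\|)^3$. Extending the operators by zero, we obtain the field $s_\nu P_{\Pi_\nu}w+g_\nu(w)$ on $B$.

Complete an orthonormal basis of $\Pi_\nu$ to one of $\mathbb R^d$. In each of the other coordinate planes of this basis, apply Lemma 3 with $g=0$ and the same $s_\nu$. The projections onto all coordinate planes sum to $(d-1)I$. The total field is therefore $(d-1)s_\nu w+g_\nu(w)$.

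The masses are summable in $\nu$. Summation gives $s_0w+g(w)$ on $B$, with $s_0\le C\|g\|_{C^{d+4}(2B)}$. Finally, add $(s-s_0)w$ using coordinate planes once more. □

**Theorem 2** *Let $d\ge2$, and let $f:\mathbb R^d\to\mathbb R^d$ be any smooth vector field.*

*(a)* **Arbitrary dynamics on a hyperplane:** *Let $45^\circ<\phi<90^\circ$ and $M=\mathbb R^d\times\mathbb R$, with coordinates $(w,z)$. There are a compactly supported probability measure $\mu$ on $\mathcal D_\phi$ and a number $\gamma>0$ such that*
$$-\Phi_\mu(w,0)=(\gamma f(w),0),\qquad w\in B.$$
*On $B\times[-1,1]$, the field $\Phi_\mu$ is smooth, and its last component has positive $z$-derivative.*

*(b)* **Arbitrary dynamics in full dimension:** *Let $60^\circ<\phi<90^\circ$ and $M=\mathbb R^d$. There are such $\mu$ and $\gamma$ with $-\Phi_\mu=\gamma f$ on $B$.*

*(c)* **Optimality of both angles:** *For $f(w)=w$, the identity in (a) is impossible with data of any ranks whose angles are at most $45^\circ$. The identity in (b) is impossible if the angles are at most $60^\circ$.*

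*Proof of (a):* Here $K=1/\cos^2\phi>2$. Choose $A$ and $x$ as in the first part of Lemma 1(d), oriented so that $n=e_1$ and $n'=e_{d+1}$. Let $U$ run over the signed permutations of the first $d$ coordinates, combined with both signs of the last coordinate. Define
$$\Psi(p):=\operatorname*{average}_U\ UF_A(U^{\mathsf T}p+x),\qquad p\in M.$$
This field is smooth near 0 and commutes with every $U$. In particular, $\Psi(0)=0$, and the last component of $\Psi$ vanishes on $\{z=0\}$. Averaging $U\,DF_A(x)\,U^{\mathsf T}$ gives
$$D\Psi(0)=\operatorname{diag}(-\sigma I_d,\tau),\qquad\sigma=(K-2)/d>0,\quad\tau>0.$$

For $R>0$, the field $\Psi_R(p):=R\Psi(p/R)$ belongs to the uniform measure on the data $(UAU^{\mathsf T},-RUx)\in\mathcal D_\phi$. As $R\to\infty$, it converges to $D\Psi(0)p$ with all derivatives, uniformly on bounded sets. Thus
$$\Psi_R(w,0)=(-\sigma w+r_R(w),0),\qquad\|r_R\|_{C^{d+4}(2B)}\to0.$$
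For large $R$, the last component of $\Psi_R$ has positive $z$-derivative on $B\times[-1,1]$.

Take $R$ large and $\gamma'>0$ small. Then Lemma 4 applies with $s:=\sigma$ and $g:=-r_R-\gamma'f$ (with $r_R$ extended smoothly outside $2B$ if necessary). Regarded in $M$, its measure has the field $(\sigma w+g(w),0)$ on $B\times\mathbb R$. Adding $\Psi_R$ gives $(-\gamma'f(w),0)$ on $B\times\{0\}$ and leaves the last component of $\Psi_R$ unchanged. Normalizing the total mass completes the proof.

*Proof of (b):* Now $K>4$. Use the second point in Lemma 1(d), and average over the signed permutations of $\mathbb R^d$. This gives $\Psi(0)=0$ and $D\Psi(0)=-\sigma I_d$, where $\sigma=(K/2-2)/d>0$. The rest of the proof of (a) applies without the coordinate $z$.

*Proof of (c):* Up to $45^\circ$, Lemma 1(b) gives $\langle\Phi_\mu(p)-\Phi_\mu(0),p\rangle\ge0$, which excludes $\Phi_\mu(w,0)=(-\gamma w,0)$. Up to $60^\circ$, Lemma 1(c) and the divergence theorem show that each Lipschitz field $F_A(\cdot-c)$ has nonnegative flux out of $B$. The same then holds for $\Phi_\mu$, whereas $-\gamma w$ has negative flux. □

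For example, the Lorenz equations, after rescaling space and time, are exactly the mean dynamics of a four-coefficient EAPA filter with one constraint.

### 3.4 Cluster Sets of the Iterates

**Theorem 3** *Assume one of the following:*

*(i) $\dim M\ge3$, $45^\circ<\phi<90^\circ$, and $L$ is a subspace of $M$ of codimension one;*

*(ii) $\dim M\ge2$, $60^\circ<\phi<90^\circ$, and $L=M$.*

*Let $\Gamma\subset L$ be nonempty, compact, and connected, and let $\varepsilon>0$. There are a finite list in $\mathcal D_\phi$, a nonempty open set $O\subset M$, and $\bar\lambda>0$ with the following property. For every $w_0\in O$, the EAPA sequence $(w_k)$ is bounded and its cluster set is within Hausdorff distance $\varepsilon$ of $\Gamma$:*

*(a)* **in the cyclic regime,** *whenever $\lambda_0\le\bar\lambda$;*

*(b)* **in the random regime,** *with probability at least $1-\varepsilon$, whenever $\sum\lambda_k^2\le\bar\lambda^2$.*

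If $\operatorname{diam}\Gamma>2\varepsilon$, the filter does not converge, even when $\lambda_k\to0$. Hence the angle in Theorem 1(b) is optimal whenever $\dim M\ge3$.

*Proof: Step 1 (An attracting orbit).* Scaling all centers $c_i$ and $w_0$ scales the whole sequence. We may thus assume that the $\varepsilon$-neighborhood of $\Gamma$ in $L=\mathbb R^d$ lies inside $B$.

The open $\varepsilon/4$-neighborhood of $\Gamma$ in $L$ is connected. Take a small round circle in it. By (F2), a diffeomorphism supported in this neighborhood maps the circle to a curve $\Gamma'$ passing through a finite $\varepsilon/4$-net of $\Gamma$. The Hausdorff distance between $\Gamma'$ and $\Gamma$ is at most $\varepsilon/4$.

A round circle is an attracting periodic orbit of a smooth field. Let $f$ be the image of that field under the diffeomorphism, and take $\mu$ from Theorem 2. Then $\Gamma'$ is an attracting periodic orbit of
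$$\dot\omega=-\Phi_\mu(\omega).\tag{7}$$
Indeed, in case (i) the linearization along $\Gamma'$ is block triangular, and Theorem 2(a) puts the additional multiplier in $(0,1)$.

Let $T_0$ be the period, and put $\mathcal N:=\{p:d(p,\Gamma')\le\rho\}$. By (F3) and continuous dependence, we can choose $\rho\in(0,\varepsilon/4)$ and $T\ge T_0$ so that every solution starting in $\mathcal N$

- stays within $\varepsilon/4$ of $\Gamma'$;
- passes within $\varepsilon/4$ of each point of $\Gamma'$ during $[0,T_0]$;
- is within $\rho/2$ of $\Gamma'$ at all times $t\ge T$.

Let $O$ be the interior of $\mathcal N$.

*Step 2 (Tracking).* Put $t_k:=\sum_{i<k}\lambda_i$. Suppose that $w_k\in\mathcal N$, and consider the indices $l\ge k$ with $t_l-t_k\le T+1$. We will use data whose centers satisfy $\|c\|\le C_0:=\max_{\operatorname{supp}\mu}\|c\|$. Since $\|G_i(w)\|\le\|w\|+C_0$, these iterates $w_l$ lie in a closed ball $\mathcal B$ that is independent of the list. Write
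$$w_l=w_k-\sum_{i=k}^{l-1}\lambda_i\Phi_\mu(w_i)+\Delta_l+\Delta_l',$$
where
$$\Delta_l:=\sum_{i=k}^{l-1}\lambda_i(\Phi_\mu-\Phi)(w_i),\qquad\Delta'_l:=\sum_{i=k}^{l-1}\lambda_i(\Phi-G_i)(w_i).$$
This is a perturbed Euler scheme for the Lipschitz equation (7). By the discrete Gronwall inequality, there is $\eta>0$, independent of the list and of $k$, with the following property. If $\bar\lambda$ and all $\|\Delta_l\|$ and $\|\Delta_l'\|$ are at most $\eta$, then
$$\|w_l-\omega(t_l-t_k)\|\le\rho/2,\qquad\text{where }\omega(0)=w_k.\tag{8}$$

The map $F_A(w-c)$ is uniformly continuous on $\operatorname{supp}\mu\times\mathcal B$. We can therefore choose a finite list in $\operatorname{supp}\mu$, with repetitions allowed, such that
$$\sup_{\mathcal B}\|\Phi-\Phi_\mu\|<\eta/(T+1).\tag{9}$$
This bounds $\Delta_l$.

Under (R1), split $\Delta'_l$ into blocks of length $q$ and one shorter remainder. In Lemma 2, the squared step sizes sum to at most $\bar\lambda(T+1)$, and the differences telescope. Hence $\|\Delta_l'\|\le C\bar\lambda$, uniformly in $k$ and $l$.

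Under (R2), $\Delta_l'=S_l-S_k$ for the martingale
$$S_l:=\sum_{i<l}\lambda_i\mathbf 1_{\{w_i\in\mathcal B\}}(\Phi-G_i)(w_i).$$
Doob's inequality gives $\mathbb E\sup_l\|S_l\|^2\le C\bar\lambda^2$. For small $\bar\lambda$, we thus have $\sup_l\|S_l\|\le\eta/2$ with probability at least $1-\varepsilon$. On this single event, the bound on $\Delta'_l$ holds for all $k$ with $w_k\in\mathcal N$.

*Step 3 (Iteration).* Take $\bar\lambda\le1$ so small that (8) applies and solutions starting in $\mathcal N$ move by at most $\rho/2$ in any time interval of length $\bar\lambda$. Some $l$ satisfies $t_l-t_k\in[T,T+1]$, and (8) gives $w_l\in\mathcal N$. The argument can therefore be repeated forever, starting from $k=0$.

By (8), all iterates lie within $\varepsilon/2$ of $\Gamma'$. Each repetition also contains an iterate within $\varepsilon/4+\rho\le\varepsilon/2$ of any given point of $\Gamma'$. The cluster set is thus within Hausdorff distance $\varepsilon/2$ of $\Gamma'$, and within $\varepsilon$ of $\Gamma$. □

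**Remark 1** *The proof works for any finite list that has centers bounded by $C_0$ and satisfies (9). In particular, a sufficiently small fraction of the list may consist of arbitrary data with such centers.*

## 4. DERIVATIONS OF INPUT DATA

We now obtain the lists of Theorem 3 from sliding windows of length $r=2$. Fix $(A,c)\in\mathcal D_\phi$, and let $\kappa:=\kappa(A)$. Let $a_1$ and $a_2$ be unit eigenvectors for the larger and the smaller nonzero eigenvalue.

### 4.1 Arbitrary Input Vectors

**Example 1 (One constraint and noisy outputs)** Take a unit vector $e\in M^\perp$, and put
$$\mathbf x:=a_1,\qquad\mathbf x':=\kappa^{-1/2}a_2+(1-\kappa^{-1})^{1/2}e.$$
Assign the outputs $\langle\mathbf x,v+c\rangle$ and $\langle\mathbf x',v+c\rangle$. The resulting variety $W$ contains $v+c$. Since $\mathbf x$ and $\mathbf x'$ are orthonormal,
$$P_MQ|_M=a_1a_1^{\mathsf T}+\kappa^{-1}a_2a_2^{\mathsf T},$$
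which is a positive multiple of $A$. The outputs are those of the fixed feasible system $v$ with additive noise $\langle\mathbf x,c\rangle$ and $\langle\mathbf x',c\rangle$. Shrinking all centers makes this noise arbitrarily small, and shrinks the cluster set by the same factor.

**Example 2 (Two constraints and zero outputs)** Minimum-power beamforming uses $y_k\equiv0$. Suppose that $v\ne0$ and that there is a unit vector $e\in M^\perp$ orthogonal to $v$. On $\operatorname{ran}A$, choose the least $s>0$ for which
$$sA^{-1}-I-cc^{\mathsf T}/\|v\|^2$$
is positive semidefinite. This $2\times2$ matrix is singular, so it equals $\xi\xi^{\mathsf T}$ for some $\xi\in\operatorname{ran}A$. Define
$$Xa:=a-\frac{\langle a,c\rangle}{\|v\|^2}v+\langle a,\xi\rangle e,\qquad a\in\operatorname{ran}A.$$
Use the inputs $\mathbf x:=Xa_1$ and $\mathbf x':=Xa_2$, with zero outputs. Then $v+c\in W=(\operatorname{ran}X)^\perp$ and $X^{\mathsf T}X=sA^{-1}$. Hence $P_MQ|_M=A/s$.

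In both examples, replace each datum of the list by the input string $\mathbf x,\mathbf x',\dots,\mathbf x,\mathbf x',0$ with $\ell$ pairs. The zero input has zero output. Of the $2\ell+1$ windows, $2\ell-1$ give $W$. The other two give hyperplanes through $v+c$, whose deviation angle is zero. By Remark 1, for large $\ell$, Theorem 3(a) holds for this periodic input with sliding windows, and all angles are at most $\phi$.

### 4.2 A Three-Tap FIR Filter

**Example 3** Let $N=3$, $\dim M=2$, and $\phi>60^\circ$. We now require the shift structure $\mathbf x_k=[x_k,x_{k-1},x_{k-2}]^{\mathsf T}$. The variety $W$ of Example 1 is a line with direction
$$\nu=[\nu_0,\nu_1,\nu_2]^{\mathsf T}:=(1-\kappa^{-1})^{1/2}a_2-\kappa^{-1/2}e.$$
As $(a_1,a_2)$ rotates in $M$, each coordinate of $\nu$ is a nonzero trigonometric polynomial in the rotation angle. A small rotation therefore ensures $\nu_0\nu_2\ne0$ while preserving (9).

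Replace the datum by the scalar string defined by $x_1:=0$, $x_2:=1$, and
$$\nu_0x_k+\nu_1x_{k-1}+\nu_2x_{k-2}=0,\qquad3\le k\le\ell,$$
followed by three zeros. Use the outputs $y_k:=\langle\mathbf x_k,v+c\rangle$. For $4\le k\le\ell$, both $\mathbf x_k$ and $\mathbf x_{k-1}$ lie in $\nu^\perp$. They are independent, because
$$x_kx_{k-2}-x_{k-1}^2=-(\nu_2/\nu_0)^{k-3}\ne0.$$
These windows give $W$. The six remaining windows give varieties containing $v+c$, since the three zeros separate consecutive strings.

By Remark 1, for large $\ell$, the conclusion of Theorem 3(a) holds for a three-tap filter with any single linear constraint and a periodic scalar input. Here we do not control the angles of the six transitional windows.

### 4.3 Polyak's Step Size

Let $\Theta_i(w):=\frac12\langle A_i(w-c_i),w-c_i\rangle$. In rank two, this is the least-squares loss of a batch of two samples. The uncapped Polyak step is
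$$\frac{\Theta_i(w)-\min\Theta_i}{\|\nabla\Theta_i(w)\|^2}\nabla\Theta_i(w)=\tfrac12F_{A_i}(w-c_i).$$
Consider this step multiplied by a vanishing factor, with batches taken from a fixed list under (R1) or (R2). By Theorem 1, the iterates converge if every batch Hessian satisfies $\kappa(A_i)\le3+2\sqrt2$. By Theorem 3, no larger bound guarantees convergence in dimension at least three. The bias found in [7] is thus not the only obstruction: the iterates may have no limit at all.

## 5. CONCLUSION

We have shown that PAPA, EAPA, and CAPA differ qualitatively once the data have no common feasible point. For finite lists and diminishing step sizes, PAPA and CAPA always converge, and EAPA converges if its steps stay within 45° of those of CAPA. In dimension at least three, any larger angle permits arbitrary smooth mean dynamics on a ball of a hyperplane. The threshold for arbitrary dynamics in full dimension is 60°. The constructions are worst-case and do not describe typical inputs. Convergence of the iterates for $\dim M=2$ with angles in $(45^\circ,60^\circ]$ is not decided here.
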